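# Provable Failure of Exact Gradient Descent in Learning Majority Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Lower bounds for gradient descent usually change the algorithm, by letting an adversary perturb the gradients or by adding noise. Otherwise they restrict the step size, the precision, or the gradients met during training. We prove lower bounds that need none of these restrictions.

Consider any network, such as a Transformer, that reads Gaussian inputs in $\mathbb R^d$ through a linear layer of width $m\le d-5$. We give an explicit depth-two majority circuit of polynomial size that online stochastic gradient descent (SGD) cannot even weakly learn in $d^{\,d-m}$ steps. This holds in exact real arithmetic, for every loss and step size, and for every architecture above the first layer. The exponent $d-m$ is optimal up to a constant factor for the class of algorithms we treat.

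We also prove that, for every Gaussian multi-index model with generative exponent $k$, a network with $m\le\sqrt d/\log d$ needs $\Omega(d^{k/2})$ examples. This is the rate predicted by statistical query and low-degree lower bounds, now established for SGD itself.

## 1 Introduction

A network may be able to represent a function that gradient descent never finds. Circuits of majority gates are a natural test of this gap, since they define the class $\mathsf{TC}^0$ that is used to describe the power of Transformers.

Chen, Shi, Song and Zhang [CSSZ25] asked whether gradient descent can learn such functions. Following [Sha18, KS24], they let the learner query an approximate gradient oracle. A single majority gate is in fact not hard in their setting (Remark 5.1). There is also a difficulty with the method. The oracle erases exactly the part of the gradient that depends on the target, whereas real training has no adversary. With accurate gradients, specially built networks can run any efficient learning algorithm [AS23, AKM+21]. This leaves the following question:

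> *Can one prove that gradient descent itself, with exact gradients and arbitrary step sizes, fails to learn simple majority logic?*

We answer it for Gaussian inputs and for every network whose first layer is narrower than its input by a growing number of units. The rest of the network may have any size. Our contributions are as follows.

- **A sharp width threshold** (Theorem 4.1 and Corollary 4.2). SGD with first-layer width $m\le d-5$ needs more than $d^{\,d-m}$ steps to learn a depth-two majority circuit. For $m\le d/4$, a bound of $d^{\Omega(d)}$ also holds with momentum, any batch size and any context length.
- **The optimal polynomial rate** (Theorem 4.3). For narrow first layers, every multi-index model with generative exponent $k$ requires $\Omega(d^{k/2})$ examples. This includes noiseless models and the parity of $k$ majority gates.

Neither result uses a complexity assumption or an assumption on the training trajectory.

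**Roadmap.** Section 2 reviews earlier work. Section 3 defines the targets and the algorithms. Section 4 states the theorems and their main lemmas. Section 5 compares the method with earlier ones and states its limits. Section 6 concludes. All proofs are in the appendix.

## 2 Related Works

**Perturbed Gradients.** Statistical query (SQ) lower bounds [Kea98] and gradient variance bounds [Sha18, KS24] apply when gradients are adversarially perturbed. Abbe and Boix-Adserà [AB22] use the equivariance of training, an idea that goes back to Ng [Ng04], to prove lower bounds with injected noise. Oscillating functions of one linear form are standard hard instances in these models [SVWX17, Sha18], and our circuit is one of them. Such bounds do not automatically extend to exact computation. For example, lattice reduction learns a noiseless periodic neuron in polynomial time [SZB21].

**Multi-Index Models and Unperturbed SGD.** Ben Arous, Gheissari and Jagannath [BGJ21] analyze online SGD for one neuron on the sphere with small steps. The generative exponent and the rate $d^{k/2}$ are due to Damian, Pillaud-Vivien, Lee and Bruna [DPLB24], who prove SQ and low-degree lower bounds. The multi-index extension is in [DLB25].

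The closest work is by Barzilai and Shamir [BS26]. They argue that SQ bounds do not faithfully describe SGD, and they give lower bounds for vanilla SGD on possibly deep networks. Like them, we track the alignment of the first layer with the hidden subspace. As we understand their results, these require quantitative regularity of the gradients during training. Ours require none.

**Bounded Memory.** Unconditional lower bounds are known for learners that keep few bits [Raz16, SSV19, DH24]. They do not cover exact arithmetic or networks with arbitrarily many parameters. We borrow from [Raz16] the device of modifying the process once the learner has made too much progress. Our treatment of adaptively chosen coefficients is in the spirit of [RZ16].

## 3 Preliminary

Section 3.1 lists standard facts, Section 3.2 defines the targets, and Section 3.3 defines the networks. Section 3.4 introduces the class of algorithms to which our lower bounds apply.

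**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\mathrm{TV}$ for total variation distance. A $K$-frame is a matrix with $K$ orthonormal columns. We set $\mathrm{sgn}(0)=1$. The orthonormal Hermite polynomials are $h_\alpha$, and $|\alpha|$ denotes total degree. The dimension $d$ is always sufficiently large.

### 3.1 Basic Facts

**Fact 3.1.** Let $e$ be a uniform unit vector in $\mathbb R^n$, and let $P$ be an orthogonal projection of rank $j$.

1. The coordinate $e_1$ has density $c_n(1-\tau^2)^{(n-3)/2}$ on $[-1,1]$, where $c_n\le\sqrt n$.
2. $\mathbb E|Pe|^{2M}=\prod_{i=0}^{M-1}\frac{j+2i}{n+2i}$.
3. $\Pr[|Pe|\le s]\le(s\sqrt{3n/j})^j$ for $s>0$ [DG03].
4. $\Pr[|Pe|^2>C(j+s)/n]\le\exp(-s)$ for $s>0$, with $C$ an absolute constant.

**Fact 3.2** (Markov's polynomial inequality). If $F$ has degree at most $D$, then $\max_{[-1,1]}|F'|\le D^2\max_{[-1,1]}|F|$.

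### 3.2 The Majority Problem

All examples are independent, with input $x\sim N(0,I_d)$.

**Definition 3.3** (Majority circuit). Let $\gamma=d^{51}$ and $J=2d\gamma$. For a unit vector $u$, the label is $y=f(\langle u,x\rangle)$, where
$$f(z):=\sum_{j=-J}^{J}(-1)^j\,\mathrm{sgn}(\gamma z-j).$$

This sum always equals $\pm1$, and it equals $(-1)^{\lfloor\gamma z\rfloor}$ for $|z|\le2d$. Thus $y$ is the majority of $2J+1$ threshold gates. We have not optimized the exponent $51$.

**Definition 3.4** (Multi-index model). Let $U\in\mathbb R^{d\times r}$ be a frame and put $z=U^\top x$. The label $y$ takes values in a Euclidean space and is drawn from a fixed conditional law given $z$. The model has *generative exponent at least $k$* if
$$\lambda_\alpha(y):=\mathbb E[h_\alpha(z)\mid y]=0\qquad\text{for }1\le|\alpha|<k .$$

For example, take disjoint nonempty sets $S_1,\dots,S_k\subseteq[d]$. The parity of majority gates $\prod_{i=1}^k\mathrm{sgn}(\sum_{j\in S_i}x_j)$ has generative exponent $k$.

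### 3.3 Network Model

**Definition 3.5** (Network). A network of first-layer width $m$ is a map $x\mapsto F(Wx;\theta)$ with $W\in\mathbb R^{m\times d}$. The function $F$ and the number of parameters in $\theta$ are arbitrary.

The network may also read $N$ independent Gaussian tokens $X\in\mathbb R^{d\times N}$ through a shared embedding, computing $F(WX;\theta)$. The label is then that of $x=Xp$, for a fixed unit vector $p\in\mathbb R^N$. This covers Transformers of any depth and context length.

*Plain SGD* takes one gradient step on each fresh example. The loss and the step sizes are arbitrary. The initialization is arbitrary but independent of the target and the data.

### 3.4 Vector Algorithms

The gradient with respect to $W$ has the form $\delta x^\top$, where $\delta$ depends only on $Wx$, $y$ and $\theta$. The next definition keeps this property and drops all others.

**Definition 3.6** ($K$-vector algorithm). The algorithm stores $K\ge1$ vectors in $\mathbb R^d$, whose initial values are independent of the target and the data. On each example $(x,y)$:

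1. It is told $y$ and all inner products among $x$ and the stored vectors.
2. It replaces the stored vectors by $K$ linear combinations of those vectors and $x$.

Its *transcript* consists of its private randomness and every number it has been told. The coefficients in step 2 are arbitrary measurable functions of the transcript. On a test input, it is told the inner products and outputs a prediction $\hat y$.

There is no limit on precision, computation or scalar memory.

**Lemma 3.7** (Gradient descent is a vector algorithm).

- Part 1. Plain SGD with one token is an $m$-vector algorithm.
- Part 2. Allow any batch size, any context length and any optimizer for $\theta$. Allow momentum, weight decay, norm clipping and Muon-type orthogonalization for $W$. Then one-pass training is simulated exactly by a $3m$-vector algorithm that uses at most $m+1$ examples per training sequence.

The *risk* is $\mathbb E(y-\hat y)^2$ on a fresh test example, averaged over the target and the training run.

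**Remark 3.8** (Fixed targets). Our theorems draw $u$ or $U$ uniformly at random. Rotating the target, the inputs and the initial vectors together leaves the transcript unchanged. So if $W$ is initialized with i.i.d. centered Gaussian entries, independently of everything else, the lower bounds hold for every fixed target. In particular, one may take $u=\mathbf 1_S/\sqrt{|S|}$, so that each bottom gate thresholds the unweighted sum $\sum_{j\in S}x_j$.

## 4 Hardness of the Majority Problem

Section 4.1 states the results. Section 4.2 puts vector algorithms in a normal form. Sections 4.3 and 4.4 give the main lemmas for the two theorems.

### 4.1 Main Theorems

**Theorem 4.1** (Main Result I, hardness of majority circuits). Suppose that:

- the labels follow Definition 3.3, with $u$ uniform on the sphere;
- the learner is a $K$-vector algorithm with $d-K\ge5$;
- it receives $T\le d^{\,d-K}$ examples.

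Then its risk is at least $1-4d^{-(d-K)}$.

Conversely, for every $1\le K\le d$, some $K$-vector algorithm reaches classification error at most $0.03$, with probability $1-o(1)$, from $d^{O(d-K+1)}$ examples.

The zero predictor has risk $1$, so the first part rules out even weak learning. Together, the two parts show that polynomially many examples suffice exactly when $K=d-O(1)$. Lemma 3.7 gives the following consequence.

**Corollary 4.2** (Exact gradient descent). For the same target and every network of first-layer width $m$:

- If $m\le d-5$, plain SGD with one token has risk at least $1-4d^{-(d-m)}$ after any $T\le d^{\,d-m}$ steps.
- If $m\le d/4$, every method in Part 2 of Lemma 3.7 has risk at least $1-4d^{-d/4}$ after any $T\le d^{\,d/4-1}$ training sequences.

**Theorem 4.3** (Main Result II, the generative exponent). Fix $r,k\ge1$. There are constants $C_0,C$, depending only on $r$ and $k$, with the following property. Suppose that:

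- the labels follow a multi-index model with generative exponent at least $k$, and $U$ is a uniform $r$-frame;
- the learner is a $K$-vector algorithm, and $\Delta:=C_0(K\log d+\sqrt d)/d\le1/4$;
- it receives $T\le\eta\Delta^{-k}$ examples, where $0<\eta\le1$.

Then the following hold.

- Part 1. With probability at least $1-C(\sqrt\eta+1/d)$, at all times up to $T$, every unit vector $w$ in the span of the stored vectors satisfies $|U^\top w|^2\le\Delta$.
- Part 2. The transcript is within total variation distance $C(\sqrt\eta+1/d)$ of the transcript obtained when the labels have the same marginal law but are independent of the inputs.

For $K=O(\sqrt d/\log d)$, the theorem gives the lower bound $\Omega(d^{k/2})$ with no logarithmic loss. The exponent is optimal. Indeed, the smoothed online SGD of [DNGL23] stores one vector, and it learns single-index models with information exponent $k\ge3$ from $\tilde O(d^{k/2})$ examples.

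**Remark 4.4** (Leap exponent). Let $U=(U_1,U_2)$ and $z=(z_1,z_2)$. Suppose only that $\mathbb E[h_\alpha(z_2)\mid y,z_1]=0$ for $1\le|\alpha|<k$, as in [DLB25]. Then Part 1 holds for $U_2$, with adjusted constants. To see this, condition on $U_1$, work in $U_1^\perp$, use $(y,z_1)$ as the label, and keep the $U_1$-components of the stored vectors in scalar memory.

### 4.2 Frames and Views

**Lemma 4.5** (Normal form). Condition on the initial vectors of a $K$-vector algorithm with $K<d$. There are $K$-frames $Q_0,Q_1,\dots$, with $Q_0$ fixed, whose spans contain the stored vectors and which evolve as follows. Write
$$x_t=Q_{t-1}g_t+R_te_t,$$
where $R_t\ge0$ and $e_t$ is a unit vector orthogonal to $Q_{t-1}$. Call $v_t=(g_t,R_t,y_t)$ the *view*. Then
$$Q_t=[Q_{t-1},e_t]\,C_t .$$
The frame $C_t\in\mathbb R^{(K+1)\times K}$ and the transcript are functions of $v_1,\dots,v_t$ and the private randomness.

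Given the past and the target, the variables $g_t,R_t,e_t$ are independent. Their laws are $N(0,I_K)$, $\chi_{d-K}$, and uniform on the unit sphere orthogonal to $Q_{t-1}$. The algorithm may store $e_t$, but it never sees its coordinates.

### 4.3 Fooling Polynomial Tests

For the majority circuit, put $n_0=d-K\ge5$. Add one unused vector if necessary, so that the codimension $n\in\{n_0,n_0-1\}$ of the frame is odd. Define
$$a_t=Q_t^\top u,\qquad \rho_t=\sqrt{1-|a_t|^2},\qquad M=\lfloor d^8/2\rfloor .$$
Let $H_t$ consist of the private randomness and the first $t$ views. We compare two auxiliary processes.

- In $\mathbb P_0$, every label is a fair coin.
- In $\mathbb P'$, the label $y_t$ is correct if $\rho_{t-1}>d^{-4}$, and is a fair coin otherwise.

Call $\Phi(H_t,a)$ a *polynomial test* if, for each $H_t$, it is a polynomial in $a$ of degree at most $2M$ with values in $[0,1]$ on the unit ball.

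**Lemma 4.6.** Every polynomial test satisfies
$$|\mathbb E'\Phi(H_t,a_t)-\mathbb E_0\Phi(H_t,a_t)|\le3t\,d^{-4n_0}.$$

### 4.4 Bounding the Leakage and the Drift

For a multi-index model, fix $U$ and the current frame $Q$, and consider one example. Put $A=Q^\top U$ and $\xi=U^\top e$. Let $\nu$ be the law of the view when the label is independent of the input.

By Fact 3.1, if $K\le d/2$ we can choose $b^2=O_{r,k}(\log d/d)$ with $\Pr[|\xi|>b]\le d^{-k-1}$. Define
$$\bar\xi=\xi\,\mathbf 1[|\xi|\le b],\qquad \bar\mu=\mathbb E[\bar\xi\mid v].$$

**Lemma 4.7.** Suppose that the generative exponent is at least $k$, that $K\le d/2$, and that $\max\{\|A\|^2,d^{-1/2},b^2\}\le\Delta\le1/4$. Then, for a constant $C=C(r,k)$:

- Part 1 (leakage). The view has a density $L$ with respect to $\nu$, and $\mathbb E_\nu(L-1)^2\le C\Delta^k$.
- Part 2 (drift). Under the true law of the view, $\mathbb E|\bar\mu|^2\le C\Delta^{k+1}$.

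## 5 Discussion

**Previous Approach.** The arguments of [Sha18, KS24, CSSZ25] aim to show that the gradient varies little with the target, and then let the oracle remove that variation. Without the oracle, a small difference between two runs can grow exponentially, so the runs cannot be compared step by step.

**Remark 5.1.** The lower bounds $1-o(1)$ stated in [CSSZ25] for one majority gate cannot hold. Let $x$ be uniform on the cube and $|S|=k=\Theta(d)$. Each $j\in S$ has $\mathbb E[\mathsf{MAJ}(x,S)x_j]=(1+o(1))\sqrt{2/(\pi k)}$. Hence a fixed multiple of $\sum_{j=1}^dx_j$ has squared error $1-2k/(\pi d)+o(1)$ for every $S$, without any training.

**Our Approach.** We compare the laws of two runs instead of their trajectories. The next state may depend on the view in an arbitrarily unstable way. However, it depends linearly on the unseen direction $e_t$, through coefficients that form a frame. In Theorem 4.1, this prevents the degree of a test from growing as the test is pulled back through time. In Theorem 4.3, it makes the small biases of successive examples add in squares.

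**Scope.** Our results assume Gaussian inputs, fresh examples, and a first layer narrower than the input. They do not cover coordinatewise optimizers such as Adam on $W$, although any optimizer may be used on $\theta$.

The first three restrictions cannot simply be dropped at this level of generality. With $K=d$, the transcript determines the whole data set up to rotation. The same is true after enough passes over a fixed data set. On the Boolean cube, one exact inner product with $(2^{-i})_{i\le d}$ determines the input. Unconditional lower bounds in those settings must use further properties of the network or of its training.

## 6 Conclusion

Exact online gradient descent through a narrow first layer cannot learn depth-two majority circuits, and it obeys the $d^{k/2}$ bound for multi-index models. Two questions remain open: whether the same holds for standard networks whose first layer is wider than the input, and whether it holds when that layer is trained by Adam.

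# Appendix

**Roadmap.** Appendix A proves the two reductions. Appendix B proves Theorem 4.1. Appendix C proves Theorem 4.3.

## A Missing Proofs for the Reductions

### A.1 Proof of Lemma 3.7

**Part 1.** Store the rows of $W$, and keep $\theta$ in scalar memory. The vector $Wx$ consists of inner products. Together with $y$ and $\theta$, it determines the update of $\theta$ and the vector $\delta$. Each row of the updated $W$ is a known combination of an old row and $x$.

**Part 2.** Store $W$, a gradient accumulator and a momentum matrix. Momentum, weight decay, norm clipping and orthogonalization $B\mapsto(BB^\top)^{-1/2}B$ all form combinations of stored rows, with coefficients determined by inner products. It remains to add the gradient of one sequence to the accumulator.

Write $X=xp^\top+X'$, where $X'=X(I-pp^\top)$ is independent of $(x,y)$. Let $P$ project onto the row space of $W$. The algorithm samples the coordinates of $PX'$ privately, in an orthonormal basis of that space. It then knows $WX$, and hence the derivative $G\in\mathbb R^{m\times N}$ of the loss with respect to $WX$. The gradient is
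$$GX^\top=Gp\,x^\top+G(PX')^\top+G((I-P)X')^\top .$$
The first two terms are known combinations of $x$ and the rows of $W$.

The third term has the same conditional law as $\Gamma^{1/2}Y(I-P)$, where $\Gamma=G(I-pp^\top)G^\top$ and $Y\in\mathbb R^{m\times d}$ is standard Gaussian. Use the inputs of $m$ further examples as the rows of $Y$, ignore their labels, and add their contributions one at a time. Prediction needs only $WX$, which is simulated as above. ∎

### A.2 Proof of Lemma 4.5

Let $Q_0$ be any frame whose span contains the initial vectors. Suppose inductively that the stored vectors have known coordinates in $Q_{t-1}$. The input has coordinates $(g_t,R_t)$ in $[Q_{t-1},e_t]$. So the views determine all the inner products, and hence the coordinates of the $K$ new vectors. Obtain $C_t$ by applying Gram–Schmidt to these coordinate vectors, completing with standard basis vectors if necessary. ∎

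## B Missing Proofs for Majority Circuits

### B.1 Proof of Lemma 4.6

**Part 1. Pulling a test back in time.** For $s\le t$, let $\Phi_s(H_s,a_s)$ be the conditional expectation of $\Phi(H_t,a_t)$ when steps $s+1,\dots,t$ use fair coins. Then $\Phi_t=\Phi$ and
$$\Phi_{s-1}(H,a)=\mathbb E_{v,\tau}\,\Phi_s\big((H,v),\,C_s^\top(a,\rho\tau)\big),\qquad\rho=\sqrt{1-|a|^2}.$$
Here $\tau$ is one coordinate of a uniform unit vector in $\mathbb R^n$. It is independent of $v$, and the law of $(v,\tau)$ does not depend on $a$.

Suppose $\Phi_s$ is a polynomial test. For fixed $(H,v)$, the integrand is a polynomial of degree at most $2M$ in $(a,\rho\tau)$. Odd powers of $\tau$ average to zero. An even power $(\rho\tau)^{2i}$ averages to a multiple of $(1-|a|^2)^i$. The argument of $\Phi_s$ stays in the unit ball, so the values stay in $[0,1]$. By induction, every $\Phi_s$ is a polynomial test.

**Part 2. Changing one label.** Consider the process that follows $\mathbb P'$ for $s$ steps and uses fair coins afterwards. It suffices to show that replacing $s-1$ by $s$ changes the expectation of $\Phi$ by at most $3d^{-4n_0}$.

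Condition on the first $s-1$ steps, and write $a=a_{s-1}$ and $\rho=\rho_{s-1}$. If $\rho\le d^{-4}$, there is no change. Otherwise, for fixed $(g,R)$, let $p_\pm(\tau)$ be the integrand of Part 1 with label $\pm1$. Put $p=(p_+-p_-)/2$. This polynomial has degree at most $2M$, and $|p|\le1/2$ on $[-1,1]$. The change equals
$$\mathbb E_{g,R,\tau}\big[f(\langle a,g\rangle+R\rho\tau)\,p(\tau)\big].$$

Let $S_0(w)=(-1)^{\lfloor w\rfloor}$. Replacing $f(z)$ by $S_0(\gamma z)$ costs at most
$$\Pr[|z|>2d]\le2\exp(-2d^2)\le d^{-4n_0}.$$
Discarding the event $R\le d^{-5}$ costs at most $d^{-5n}\le d^{-4n_0}$, because $\Pr[\chi_n\le w]\le w^n$ and $n\ge5n_0/6$.

**Part 3. An oscillatory integral.** Fix $g$ and $R>d^{-5}$. Put
$$j=\frac{n-3}2\ge\frac{n_0}6,\qquad\beta=\gamma\langle a,g\rangle,\qquad\omega=\gamma R\rho\ge d^{42}.$$
The polynomial $F(\tau)=p(\tau)(1-\tau^2)^j$ has degree at most $D=2d^8$. It satisfies $|F|\le1/2$ on $[-1,1]$ and vanishes to order at least $j$ at $\pm1$.

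Let $S_j$ be the periodic $j$-fold antiderivative of $S_0$ with mean zero. The Fourier series $S_0(w)=\frac4\pi\sum_{\ell\text{ odd}}\sin(\pi\ell w)/\ell$ shows that $|S_j|\le1$. Therefore
$$
\begin{aligned}
\big|\mathbb E_\tau[S_0(\beta+\omega\tau)p(\tau)]\big|
&=c_n\Big|\int_{-1}^1S_0(\beta+\omega\tau)F(\tau)\,d\tau\Big|\\
&=c_n\omega^{-j}\Big|\int_{-1}^1S_j(\beta+\omega\tau)F^{(j)}(\tau)\,d\tau\Big|\\
&\le\sqrt d\,(D^2/\omega)^j\\
&\le d^{-4n_0}.
\end{aligned}
$$
The first step uses Fact 3.1. The second integrates by parts $j$ times. The third applies Fact 3.2 $j$ times. The last uses $D^2/\omega\le d^{-25}$ and $j\ge n_0/6$.

Adding the three errors and summing over $s$ proves the lemma. ∎

### B.2 Proof of Theorem 4.1

**Part 1. The frame stays away from $u$.** Count the test example as one more step, so that there are $T'=T+1\le2d^{n_0}$ steps. Under $\mathbb P_0$, the frame $Q_t$ is independent of $u$. By Fact 3.1,
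$$\mathbb E_0|a_t|^{2M}=\prod_{i<M}\Big(1-\frac n{d+2i}\Big)\le\Big(\frac d{d+2M}\Big)^{n/2}\le d^{-7n/2}\le d^{-2.9n_0}.$$
If $\rho_t\le d^{-4}$, then $|a_t|^{2M}\ge1-M\rho_t^2\ge1/2$. Apply Lemma 4.6 to the test $|a|^{2M}$ and take a union bound:
$$\mathbb P'[\exists t<T':\rho_t\le d^{-4}]\le2T'\big(d^{-2.9n_0}+3T'd^{-4n_0}\big)\le28\,d^{-1.9n_0}.$$

**Part 2. The risk.** The true process and $\mathbb P'$ can be coupled to agree until this event occurs. Every event determined by $H_{T'}$ is a test of degree zero. So Lemma 4.6 shows that the laws of $H_{T'}$ under the true process and under $\mathbb P_0$ are at distance at most
$$28\,d^{-1.9n_0}+6\,d^{-3n_0}\le d^{-n_0}.$$

Clip $\hat y$ to $[-1,1]$, which cannot increase the risk. Under $\mathbb P_0$ we have $\mathbb E_0[y\hat y]=0$. Hence
$$\mathbb E(y-\hat y)^2\ge1-2\,\mathbb E[y\hat y]\ge1-4d^{-n_0}.$$

**Part 3. The converse.** Let $\mathcal N$ be a $d^{-53}$-net of the unit ball of $\mathbb R^K$, of size $\exp(O(d\log d))$. The algorithm repeats the following trial.

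1. Store $K$ fresh inputs, and let $Q$ be their Gram–Schmidt frame.
2. On $d^3$ further examples, measure the error of every predictor $f(\langle a,Q^\top x\rangle)$ with $a\in\mathcal N$.
3. If some predictor has empirical error at most $0.02$, keep it and stop.

By Hoeffding's inequality, with probability $1-o(1)$ all empirical errors in $d^{O(d)}$ trials are accurate to $0.01$. It remains to show that some trial stops.

The span of $Q$ is uniformly distributed. Its distance from $u$ therefore has the law of $|G'|/|G|$, where $G\sim N(0,I_d)$ and $G'$ consists of its first $d-K$ coordinates. This ratio is at most $d^{-53}$ if those coordinates all have magnitude at most $d^{-54}$ and $|G_d|\ge1$. That event has probability at least $d^{-O(d-K+1)}$.

When the distance is at most $d^{-53}$, some $a\in\mathcal N$ has $|u-Qa|\le2d^{-53}$. With probability $1-o(1)$ over $x$, we then have $\gamma|\langle u-Qa,x\rangle|\le1/d$, while $\gamma\langle u,x\rangle$ is farther than $1/d$ from every integer. So this predictor has error $o(1)$, and the trial stops. Thus $d^{O(d-K+1)}$ trials suffice. ∎

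## C Missing Proofs for Multi-Index Models

In this appendix, $C$ denotes constants that depend only on $r$ and $k$. We put $n=d-K$.

### C.1 Proof of Lemma 4.7

**Part 1. Averaging over unseen directions.** Let $O$ be a uniform orthogonal map that fixes the span of $Q$ pointwise. Let $\Pi\varphi(x)=\mathbb E_O\varphi(Ox)$. This is conditional expectation given $(g,R)$, and it preserves Hermite degree.

Put $q=\|U^\top OU\|$. Suppose $\varphi$ is a function of $z=U^\top x$ of pure Hermite degree $i$, with normalized coefficient tensor $B$. Then
$$\|\Pi\varphi\|_2^2=\mathbb E_O\langle B,(U^\top OU)^{\otimes i}B\rangle\le\mathbb E[q^i]\,\|\varphi\|_2^2.\tag{1}$$
We claim that
$$\sum_{i\ge j}(i+1)^r\,\mathbb E[q^i]\le C\Delta^j\qquad\text{for }j\in\{k-1,k\}.\tag{2}$$

Let $U_\perp=(I-QQ^\top)U$, and let $E$ be its column space. It has dimension $r$ because $\|A\|<1$. Put $\kappa=\|P_EOP_E\|$, where $P_E$ projects onto $E$. For unit vectors $w,w'\in\mathbb R^r$, Cauchy–Schwarz gives
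$$|Aw||Aw'|+|U_\perp w||U_\perp w'|\le1.$$
Since $U^\top OU=A^\top A+U_\perp^\top OU_\perp$, it follows that $q\le\kappa+(1-\kappa)\Delta$. In particular,
$$q\le\kappa+\Delta,\qquad1-q\ge\tfrac34(1-\kappa).$$

Bounding $\kappa$ by a Frobenius norm and using Fact 3.1 gives $\mathbb E\kappa^{2j}\le Cd^{-j}$. Hence $\mathbb Eq^{2j}\le C\Delta^{2j}$.

Next, fix $0<s\le1/36$ and a $\sqrt s$-net of the unit sphere of $E$. If $\kappa\ge1-s$, some net point $w$ has $\mathrm{dist}(Ow,E)\le3\sqrt s$. By Fact 3.1, for large $d$,
$$\Pr[\kappa\ge1-s]\le(3/\sqrt s)^r(6\sqrt s)^{n-r}\le Cs^{2r+3}.$$
Thus $\mathbb E(1-q)^{-2r-2}\le C$. The left side of (2) is at most $C\,\mathbb E[q^j(1-q)^{-r-1}]$, so Cauchy–Schwarz proves the claim.

**Part 2. Leakage.** Define
$$L(g,R,y)=\sum_\alpha\lambda_\alpha(y)\,(\Pi h_\alpha)(g,R),$$
where $h_\alpha$ stands for the function $x\mapsto h_\alpha(U^\top x)$. We have $\mathbb E\lambda_\alpha^2\le1$, and at most $(i+1)^{r-1}$ indices have degree $i$. Different degrees remain orthogonal after applying $\Pi$. By (1) and (2), the series converges in $L^2(\nu)$, and
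$$\mathbb E_\nu(L-1)^2\le C\Delta^k.$$

To see that $L$ is the density of the view, take bounded functions $\varphi(g,R)$ and $\psi(y)$. Expanding $z\mapsto\mathbb E[\psi(y)\mid z]$ in Hermite polynomials gives
$$\mathbb E[\varphi\psi]=\sum_\alpha\mathbb E[\psi\lambda_\alpha]\,\mathbb E[\varphi h_\alpha]=\mathbb E_\nu[\varphi\psi L].$$

**Part 3. The conditional mean.** The same expansion shows that $L(v)\,\mathbb E[z_\ell\mid v]$ equals
$$\sum_\alpha\mathbb E[z_\ell h_\alpha(z)\mid y]\,\Pi h_\alpha=\sum_\alpha\big(\sqrt{\alpha_\ell+1}\,\lambda_{\alpha+1_\ell}+\sqrt{\alpha_\ell}\,\lambda_{\alpha-1_\ell}\big)\Pi h_\alpha ,$$
where $1_\ell$ is the $\ell$-th unit multi-index. The term containing $\lambda_0$ is $\Pi z_\ell=(A^\top g)_\ell$. Call the remainder $Z_\ell$. Its coefficients vanish in degrees below $k-1$, and their second moments are at most $4(|\alpha|+1)$. By (1) and (2),
$$\mathbb E_\nu|Z|^2\le C\Delta^{k-1}.$$
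Since $R\xi=z-A^\top g$, we obtain
$$\mu:=\mathbb E[\xi\mid v]=\frac{Z-(L-1)A^\top g}{RL}.$$

**Part 4. Drift.** Call a view *good* if $L\ge1/2$, $R^2\ge d/4$ and $|A^\top g|^2\le1/\Delta$. Under the true law, each condition fails with probability at most $C\Delta^k$. This follows, respectively, from Part 2 and Chebyshev's inequality, from the $\chi^2$ tail bound, and from $\mathbb E|A^\top g|^{2k}\le C\Delta^k$.

The true law of the view is $L\nu$, so
$$\mathbb E\big[|\mu|^2\mathbf 1_{\rm good}\big]\le\frac{16}d\,\mathbb E_\nu\Big[|Z|^2+\frac{(L-1)^2}\Delta\Big]\le\frac{C\Delta^{k-1}}d .$$
We also have $|\bar\mu|\le b$ and $\mathbb E|\bar\mu-\mu|^2\le\Pr[|\xi|>b]\le d^{-k-1}$. Therefore
$$\mathbb E|\bar\mu|^2\le C\big(\Delta^{k-1}/d+d^{-k-1}+b^2\Delta^k\big)\le C\Delta^{k+1},$$
where the last step uses $1/d\le\Delta^2$ and $b^2\le\Delta$. ∎

### C.2 Proof of Theorem 4.3

Take $C_0$ large, so that $K\le d/2$ and $b^2\le\Delta$. Put $A_t=Q_t^\top U$, and let $\sigma$ be the first time $t\ge0$ with $\|A_t\|^2>\Delta$. Lemma 4.7 applies at every step $t\le\sigma$.

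**Part 1. Decoupling the views.** Generate each step by first drawing $v_t$, and then drawing $e_t$ from its conditional law given $(v_t,U,Q_{t-1})$. Define this conditional law arbitrarily on null sets. We use two processes.

- The process $\mathbb P^*$ is the true one through step $\sigma$. Afterwards it draws $v_t\sim\nu$ and a uniform $e_t$.
- The process $\tilde{\mathbb P}$ draws every view independently from $\nu$. It draws each $e_t$ by the same rule as $\mathbb P^*$.

The chain rule for relative entropy, Part 1 of Lemma 4.7 and Pinsker's inequality give
$$\mathrm{TV}(\mathbb P^*,\tilde{\mathbb P})\le\sqrt{CT\Delta^k}\le C\sqrt\eta.\tag{3}$$

**Part 2. Decomposing the alignment.** Iterating Lemma 4.5 gives
$$A_t=B_tA_0+\sum_{s\le t}c_{t,s}\,\xi_s^\top,\qquad B_tB_t^\top+\sum_{s\le t}c_{t,s}c_{t,s}^\top=I_K.$$
The second identity holds because a product of frames is a frame. The coefficients $B_t\in\mathbb R^{K\times K}$ and $c_{t,s}\in\mathbb R^K$ depend only on the views and the private randomness.

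Set $\bar\xi_s=\bar\mu_s=0$ for $s>\sigma$, and define
$$Y_t=\sum_{s\le t}c_{t,s}(\bar\xi_s-\bar\mu_s)^\top .$$
If $t\le\sigma$ and $|\xi_s|\le b$ for all $s\le t$, then
$$\|A_t\|\le\|A_0\|+\Big(\sum_{s\le t}|\bar\mu_s|^2\Big)^{1/2}+\|Y_t\|.\tag{4}$$

**Part 3. Initialization, truncation and drift.** Under $\mathbb P^*$, the following bounds hold.

- By Fact 3.1, $\|A_0\|^2\le C(K+\log d)/d\le\Delta/9$, except with probability $1/d$.
- Since $T\le d^{k/2}$, every $|\xi_s|$ is at most $b$, except with probability $Td^{-k-1}\le1/d$.
- By Part 2 of Lemma 4.7, $\mathbb E\sum_{s\le T}|\bar\mu_s|^2\le C\eta\Delta$. So this sum is at most $\Delta/9$, except with probability $C\eta$.

**Part 4. Noise.** Under $\tilde{\mathbb P}$, condition on $U$, the private randomness and all $T$ views. This fixes every $c_{t,s}$. The views were drawn independently of the past, so the directions $e_s$ are still generated in order from their prescribed conditional laws. Hence the vectors $\bar\xi_s-\bar\mu_s$ are martingale differences of norm at most $2b$.

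For a unit vector $w\in\mathbb R^K$, we have $\sum_s\langle w,c_{t,s}\rangle^2\le1$. By Azuma's inequality, each entry of $w^\top Y_t$ exceeds $h$ in magnitude with probability at most $2\exp(-h^2/8b^2)$.

Take $h^2=8b^2(2K+(k+2)\log d)$. Apply a union bound over the $r$ entries, the $T$ times, and a $1/2$-net of the sphere with at most $5^K$ points. Except with probability $1/d$,
$$\max_{t\le T}\|Y_t\|^2\le4rh^2\le\frac{C(K+\log d)\log d}d\le\frac\Delta9 .$$
By (3), the same bound holds under $\mathbb P^*$, except with probability $1/d+C\sqrt\eta$.

**Part 5. Conclusion.** Suppose all these bounds hold and $\sigma\le T$. Then (4) gives $\|A_\sigma\|\le\sqrt\Delta$, contradicting the definition of $\sigma$. Hence
$$\mathbb P^*[\sigma\le T]\le C(\sqrt\eta+1/d).$$
The true process agrees with $\mathbb P^*$ through step $\sigma$, which proves Part 1 of the theorem.

Under $\tilde{\mathbb P}$, the views have exactly the law produced by independent labels. Combining the last display with (3) proves Part 2. ∎
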